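# The Best Constant in the Frankl–Maehara Sphericity Bound

Claude

*Autonomous unpublished manuscript*

Frankl and Maehara bounded the sphericity of a graph with $n$ vertices and least eigenvalue at least $-\lambda$ by about $48\lambda^2\log n$. For large $\lambda$ we reduce 48 to 7, and to $3+2\sqrt2+o(1)$ when $\lambda\le n^{1/15}$. The constant $3+2\sqrt2$ cannot be lowered. Line graphs of random linear hypergraphs attain it asymptotically when $\lambda\to\infty$ and $(\log\lambda)^2\le\log n\le\lambda^{c_0}$, where $c_0>0$ is an absolute constant.

## 1. UPPER AND LOWER BOUNDS ON THE SPHERICITY

We begin with a variant of the Johnson–Lindenstrauss lemma [7] in which different pairs have different tolerances. It is proved in Section 2. Logarithms are natural.

**Lemma 1.** *Let $0<\varepsilon<\frac12$, let $\lambda$ be large in terms of $\varepsilon$, and let $n\ge\lambda^2$ and $\lambda^2\log n\le k\le8\lambda^2\log n$. Let $v_1,\dots,v_n$ be unit vectors with $|\langle v_i,v_j\rangle|\le2/\lambda$ for $i\ne j$. Suppose that each pair is given an orientation and a number $\alpha_{ij}\in[\frac12,1]$ so that*
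$$\sum_{j:\,i\to j}n^{-\alpha_{ij}}\le2\lambda^2\quad\text{for every }i.$$
*Then there are unit vectors $y_i\in\mathbb R^{k+\lceil\varepsilon k\rceil}$ such that, with an absolute constant $C$,*
$$|\langle y_i,y_j\rangle-\langle v_i,v_j\rangle|\le(1+C\varepsilon)\sqrt{2\alpha_{ij}(\log n)/k}\qquad(i\ne j).$$

The *sphericity* $\operatorname{sph}(G)$ is the least dimension of a Euclidean space in which the vertices of $G$ can be placed at distinct points so that the edges are exactly the pairs at distance less than 1. Write $\lambda_{\min}$ for the least adjacency eigenvalue. Frankl and Maehara [4, Theorem 1] proved that $\lambda_{\min}\ge-\lambda$, with $\lambda\ge2$, implies
$$\operatorname{sph}(G)<12(2\lambda-1)^2\log n,$$
provided that the order $n$ exceeds the square of the right side rounded up. They projected vectors $x_v$ whose Gram matrix is $A(G)+\lambda I$, and we use these vectors too.

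The version of the Johnson–Lindenstrauss lemma in [3] reduces their leading constant from 48 to 32, and a union bound for inner products in place of distances reduces it to 16. Jain [5] recently determined the optimal order of the dimension in the lemma, matching the lower bounds of [9] and [1]. His result gives $\operatorname{sph}(G)=O(\lambda^2\log(2+n/\lambda^2))$. Put
$$c_*=(1+\sqrt2)^2=3+2\sqrt2=5.828\ldots.$$

**Theorem 1.** *Let $\varepsilon>0$ and let $\lambda$ be large in terms of $\varepsilon$. Every graph $G$ with $n\ge2$ vertices and $\lambda_{\min}\ge-\lambda$ satisfies $\operatorname{sph}(G)\le7\lambda^2\log n$. If also $\lambda\le n^{1/15}$ or $\lambda\ge n^{1/7}$, then*
$$\operatorname{sph}(G)\le(c_*+\varepsilon)\lambda^2\log n.$$

We need the following theorem of Jin, Milojević, Tomon and Zhang [6, Theorem 1.2]. If $0<\gamma<1/10$ and $d$ is large in terms of $\gamma$, then every graph with average degree $d$ and $|\lambda_{\min}|\le d^\gamma$ has a clique of size at least $d^{1-4\gamma}$. We enlarge such cliques in the manner of the quasi-cliques of [8].

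Given a partition of the vertices, call a pair *discordant* if it is an edge between two parts or a non-edge inside a part. Call the other pairs *concordant*.

**Lemma 2.** *Let $\varepsilon>0$ and let $n$ be large in terms of $\varepsilon$. Suppose that $G$ has $n$ vertices and $\lambda_{\min}\ge-\lambda$, where $2\le\lambda\le n^{1/15}$. Then for some partition the discordant pairs can be oriented with all outdegrees at most $\lambda^3n^{1/2+\varepsilon}$.*

**Proof.** Round $\lambda$ up to $\lambda_1=n^g$, where $g\le1/15$ is a multiple of $1/(15\lceil1/\varepsilon\rceil)$, and put $d=\lambda_1^3\sqrt n$. Then $\lambda_1=d^\gamma$, where $\gamma\le2/21$ takes one of finitely many values. By interlacing and [6], every induced subgraph of average degree at least $d$ contains a clique of size $s\ge\sqrt n/\lambda_1\ge136\lambda^3$.

As long as the remaining graph has such a clique $C$, let $z$ be the centroid of $\{x_u:u\in C\}$. Remove, as one part, the set $Q\supseteq C$ of remaining vertices $v$ with $\langle x_v,z\rangle\ge\frac12$.

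Put $\eta=8\lambda^2/s$. If all members $u$ of a nonempty set $T$ satisfy $\langle x_u,z\rangle\ge1-\eta$, then their centroid $z_T$ satisfies
$$|z_T-z|^2\le\frac\lambda{|T|}+\frac\lambda s+2\eta\le\frac\lambda{|T|}+\frac1{8\lambda}.$$
If moreover $|\langle x_v,z_T-z\rangle|\ge\frac12$ for some vertex $v$, then $|z_T-z|^2\ge1/(4\lambda)$, and so $|T|\le8\lambda^2$.

First take $T$ to be the set of non-neighbours in $C$ of a vertex $v\in Q\setminus C$. This shows that $\langle x_v,z\rangle\ge1-\eta$ throughout $Q$, so any $T\subseteq Q$ may now be used. It follows that a vertex of $Q$ has at most $8\lambda^2$ non-neighbours in $Q$, and a remaining vertex outside $Q$ has at most $8\lambda^2$ neighbours in $Q$.

At most $\lambda_1\sqrt n$ parts are removed. Make the leftover vertices singleton parts. They induce a $d$-degenerate graph, which we orient with outdegrees at most $d$. Orient the other edges between parts toward the part removed first, and orient non-edges inside parts arbitrarily. All outdegrees are $O(\lambda_1^3\sqrt n)$, which suffices. ∎

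**Proof of Theorem 1.** It is enough to find unit vectors whose inner products on edges and on non-edges are strictly separated by a threshold. We may take $\varepsilon$ small and prove the bound with $O(\varepsilon)$ in place of $\varepsilon$. The vectors $x_v$ give $\operatorname{sph}(G)\le n$, so we may assume $\lambda=n^g$ with $g\le\frac12$.

Apply Lemma 1 to the vectors $x_v/\sqrt\lambda$, with every $\alpha_{ij}$ equal to $\alpha=\max(1-2g,\frac12)$. For $g\ge1/15$, the errors are less than $1/(2\lambda)$ in dimension $(8\alpha+O(\varepsilon))\lambda^2\log n$. Here $8\alpha<7$, and $8\alpha<c_*$ if $g\ge1/7$.

Now let $g\le1/15$, and take the partition and orientation of Lemma 2. Orient the concordant pairs arbitrarily. Assign $1-2g$ to the concordant pairs and $\frac12+g+\varepsilon$ to the discordant ones. The summation condition of Lemma 1 then holds. Put
$$a=\sqrt{2-4g},\qquad b=\sqrt{1+2g+2\varepsilon},\qquad w=\frac{a-b}{a+b}\in(0,1).$$
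Note that $a+b\le\sqrt2(1-g)+1+g+\varepsilon\le1+\sqrt2+\varepsilon$.

Take new orthonormal vectors $e_Q$, one for each part, and append $\sqrt w\,e_Q$ to $x_v$ for $v\in Q$. Concordant non-edges and edges now have inner products $0$ and $1+w$. Discordant non-edges and edges have inner products $w$ and $1$. The threshold $a/(a+b)$ separates edges from non-edges, with margin $a/(a+b)$ on concordant pairs and $b/(a+b)$ on discordant pairs.

Divide the vectors by $\sqrt{\lambda+w}$. Lemma 1 preserves the separation for a suitable $k=(1+O(\varepsilon))(a+b)^2\lambda^2\log n$. ∎

Reiterman, Rödl and Šiňajová [13] showed that most graphs have sphericity of order $n$. Their least eigenvalues have magnitude of order $\sqrt n$, so the exponent of $\lambda$ cannot be reduced. Bilu and Linial [2] gave lower bounds in terms of the second eigenvalue. Our next result matches Theorem 1, including its constant. A hypergraph is *linear* if any two of its edges share at most one point.

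**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon>0$, let $\lambda$ be large in terms of $\varepsilon$, and let $(\log\lambda)^2\le\log n\le\lambda^{c_0}$. Then some linear hypergraph with $n$ edges, each of size at most $\lambda$, has a line graph $G$ with $\lambda_{\min}\ge-\lambda$ and*
$$\operatorname{sph}(G)\ge(c_*-\varepsilon)\lambda^2\log n.$$

The proof occupies Sections 3 and 4. The two theorems give the following.

**Corollary.** *If $\lambda\to\infty$ and $(\log\lambda)^2\le\log n\le\lambda^{c_0}$, then the largest sphericity of a graph with $n$ vertices and $\lambda_{\min}\ge-\lambda$ is $(3+2\sqrt2+o(1))\lambda^2\log n$.*

**Remark.** We do not determine the constant outside this range, or for any fixed $\lambda$.

## 2. PROOF OF THE LEMMA WITH UNEQUAL TOLERANCES

We project at random and repair the pairs that fail, using a few extra coordinates. Let $\Gamma$ have $k$ rows and independent $N(0,1/k)$ entries, and put $E_{ij}=\langle\Gamma v_i,\Gamma v_j\rangle-\langle v_i,v_j\rangle$. The usual chi-squared estimate shows that, with probability $1-o(1)$ as $\lambda\to\infty$,
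$$|E_{ij}|\le10\sqrt{(\log n)/k}\le10/\lambda\quad\text{for all }i,j.\tag{1}$$
Call a pair $e$ *bad* if $|E_e|>t_e:=(1+\varepsilon)\sqrt{2\alpha_e(\log n)/k}$.

Let $S$ be a nonempty set of $O_\varepsilon(1)$ pairs. Choose signs $s_e$, and set
$$M=\sum_{e=ij\in S}s_et_e\,(v_iv_j^T+v_jv_i^T)/2.$$
Since the $v_i$ are nearly orthogonal, $\operatorname{tr}M^2=(\frac12+o(1))\sum t_e^2=o(1)$. Hence, for a standard Gaussian vector $z$,
$$\log\mathbb E\exp(z^TMz-\operatorname{tr}M)=(1+o(1))\operatorname{tr}M^2.$$
Now $k\sum s_et_eE_e$ is a sum of $k$ independent copies of $z^TMz-\operatorname{tr}M$. Markov's inequality, summed over the signs, gives
$$\Pr(\text{all pairs in }S\text{ are bad})\le2^{|S|}e^{-(1/2-o(1))k\sum t_e^2}\le\prod_{e\in S}n^{-\alpha_e-\varepsilon}.$$

Let $q=\lceil3/\varepsilon\rceil$. The expected number of $q$-sets of bad arcs leaving a given vertex is at most $(2\lambda^2n^{-\varepsilon})^q/q!$. If that vertex has at least $\varepsilon^4\lambda^2$ bad outgoing arcs, there are at least $(\varepsilon^4\lambda^2/2)^q/q!$ such sets. This event therefore has probability $O_\varepsilon(n^{-3})$.

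For $i\ne i'$, the sum of $n^{-\alpha_{ij}-\alpha_{i'j}}$ over their common out-neighbours is at most $2\lambda^2/\sqrt n\le2\lambda$. The same count shows that, except with probability $O_\varepsilon(n^{-3})$, fewer than $\varepsilon^4\lambda$ vertices receive bad arcs from both $i$ and $i'$. Fix $\Gamma$ so that (1) and these two bounds hold everywhere.

With $e_1,\dots,e_n$ orthonormal, define
$$u_i=\varepsilon e_i-\varepsilon^{-1}\sum_{j:\ i\to j\text{ bad}}E_{ij}e_j.$$
Then $|u_i|^2=O(\varepsilon^2)$, and for $i\ne j$,
$$\langle u_i,u_j\rangle=-E_{ij}\mathbf 1_{\{ij\text{ bad}\}}+O(\varepsilon^2/\lambda).$$
By the estimate used for (1), some linear map $\Gamma'$ into $\mathbb R^{\lceil\varepsilon k\rceil}$ preserves all $\langle u_i,u_j\rangle$ to within $O(\varepsilon^{3/2}/\lambda)$.

The vectors $(\Gamma v_i,\Gamma'u_i)$ thus have inner product errors at most $t_{ij}+O(\varepsilon/\lambda)$, and squared lengths $1+O(\varepsilon)$. Their mutual inner products are $O(1/\lambda)$, so normalizing changes these by $O(\varepsilon/\lambda)=O(\varepsilon t_{ij})$. ∎

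## 3. THE SPHERICITY OF RANDOM LINE GRAPHS

Fix a small $\varepsilon>0$ and let $\lambda\to\infty$, with $n$ as in Theorem 2. Put
$$L=\log n,\quad D=\lambda-\lambda^{2/3},\quad N=\lceil n^{1/2+\varepsilon/4}\rceil,\quad p=D/N,\quad k_0=\lfloor6D^2L\rfloor.$$
We write $X\lessapprox Y$ if $|X|\le L^CY$ for an absolute constant $C$ and all large $\lambda$. We choose $c_0$ so small that every such factor $L^C$ below is less than $D^{1/100}$. A quantity is *negligible* if it is $O(D^{-C})$ for every fixed $C$, uniformly in the other parameters. Every fixed negative power of $n$ is negligible.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the Schatten $r$-norm. We use Rudelson's inequality [14], in the form given in [15, Section 1.6]. If $v_1,\dots,v_n$ are independent copies of $v\in\mathbb R^d$, with $|v|^2\le r$ and $S=\mathbb Evv^T$, then
$$\mathbb E\Big\|\frac1n\sum_sv_sv_s^T-S\Big\|=O\bigg(\sqrt{\frac{r\|S\|\log2d}n}+\frac{r\log2d}n\bigg).\tag{2}$$

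**The graph.** Let $\mu$ be the law of a vector $x=(x_a)_{a\in[N]}$ of independent Poisson variables of mean $p$. Put $|x|=\sum x_a$ and $\chi_a(x)=(x_a-p)/\sqrt p$. The set
$$\Omega=\{x\in\{0,1\}^N:D/2\le|x|\le\lambda\}$$
has a complement of negligible measure. We regard its elements as subsets of $[N]$.

Sample $x^1,\dots,x^n$ independently from $\mu$. Keep $x^s$ if it lies in $\Omega$ and shares at most one point with each set kept earlier. Let $V$ index the kept sets, and let $G$ be their line graph. Since $A(G)+\operatorname{diag}(|x^s|)$ is a Gram matrix, $\lambda_{\min}\ge-\lambda$. Isolated vertices can be added at the end to make the order $n$.

Let $m_a$ count the kept sets containing $a$, and let $X$ be the matrix with rows $\mathbf 1_\Omega(x^s)\chi(x^s)/\sqrt n$. With probability $1-o(1)$,
$$np/2\le m_a\le2np\ \text{ for all }a,\qquad|V|\ge n/3,\qquad\|X\|\le2.\tag{3}$$
Indeed, suppose that fewer than $np/2$ kept sets contain $a$ so far. Given that the next sample has $x_a=1$, it is rejected with probability at most $o(1)+np^2\lambda+np^2\lambda^2=o(1)$. Binomial comparison and Chernoff's bound now give the bounds on $m_a$. Counting incidences gives the bound on $|V|$. The last bound follows from (2) with $r=2N$.

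**The test inequalities.** Put
$$R=L^{16},\qquad F(u)=\min(e^u-1,R),\qquad h(t)=(1+t)\log(1+t)-t.$$
Call an $N\times N$ matrix $K$ *regular* if two conditions hold. First, $K_{ab}=(1-\varepsilon)F(\pm\langle w_a,w_b\rangle)$, with a common sign and vectors $w_a\in\mathbb R^{k_0}$ of length at most $L^2$. Second,
$$\max_a\ p\sum_bK_{ab}^2\le L^{40}/D,\qquad\|pK\|\le L^{40}D^{-3/4}.\tag{4}$$
Define $I(K)=p^2\sum_{a,b}h(K_{ab})$. For $\mathcal A\subseteq[N]$, define
$$P^+(x,x')=1+\langle\chi(x),pK\chi(x')\rangle,\qquad P^-(x,x')=P^+(x,x')+\frac1{p|\mathcal A|}\sum_{a\in\mathcal A}\chi_a(x)\chi_a(x').$$

An $n\times n$ matrix $B$ is *admissible* if $|B_{st}|\le1$, $\|B\|_1\le n$ and $\|B\|_2\le n/D$. It is *compatible* with the sample if

- its row and column $s$ vanish whenever $x^s\notin\Omega$, and
- $B_{st}\ge0$ when $x^s$ and $x^t$ meet, and $B_{st}\le0$ otherwise.

Write $[P,B]=n^{-2}\sum_{s,t}P(x^s,x^t)B_{st}$. The following is proved in Section 4.

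**Proposition.** *With probability $1-o(1)$, the following hold simultaneously for all regular $K$, all $\mathcal A$ with $|\mathcal A|\ge N/2$, and all admissible compatible $B$:*

(i) *if $I(K)\le(1-\varepsilon)L$, then $[P^+,B]\le D^{-21/20}$;*

(ii) *if $I(K)\le(1-\varepsilon)L/2$, then $[P^-,B]\ge-D^{-21/20}$.*

The constant $c_*$ comes from the choice of $K$ in the next lemma.

**Lemma 3.** *Let $U\ne0$ be a positive semidefinite $N\times N$ matrix, put $\sigma=p\|U\|_2$, and suppose that $(L/\sigma)|U_{ab}|\le L^4$ for all $a,b$. There are $\theta_\pm\in(0,L/\sigma]$ for which the matrices $K^\pm_{ab}=(1-\varepsilon)F(\pm\theta_\pm U_{ab})$ satisfy $I(K^+)\le(1-\varepsilon)L$, $I(K^-)\le(1-\varepsilon)L/2$, and*
$$p^2\sum_{a,b}(K^+_{ab}-K^-_{ab})U_{ab}\ge(1-\varepsilon)\,\sigma\big(\sqrt{c_*(1-\varepsilon)L}-2\big).$$

**Proof.** Let $\Psi(u)=uF(u)-h(F(u))$. This equals $e^u-1-u$ for $u\le\log(1+R)$, and is at least $R-\log(1+R)$ for larger $u$. Hence $\Psi(u)\ge u^2/2+u^3/6$ for $|u|\le L^4$, and
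$$\Psi(u)\ge\frac{u^2}2+\frac{u^3}6+\frac{u^4}{24},\qquad\Psi(-u)\ge\frac{u^2}{2+u}\qquad(0\le u\le L^4).\tag{5}$$

Put $L'=(1-\varepsilon)L$. Let $\theta=\theta_+$ and $\vartheta=\theta_-$ be the largest numbers in $(0,L/\sigma]$ with $I(F(\theta U))\le L'$ and $I(F(-\vartheta U))\le L'/2$, where $F$ acts entrywise. Multiplying a matrix by $1-\varepsilon$ does not increase $I$. Each constraint holds with equality unless its parameter is $L/\sigma$. Thus, with $q=2/\theta+1/\vartheta$,
$$p^2\sum\big(F(\theta U_{ab})-F(-\vartheta U_{ab})\big)U_{ab}\ge\frac{L'q}2+p^2\sum\Delta_{ab}-2\sigma,$$
where
$$\Delta_{ab}=\frac{\Psi(\theta U_{ab})}\theta+\frac{\Psi(-\vartheta U_{ab})}\vartheta\ge\frac{\theta+\vartheta}2U_{ab}^2+\frac{\theta^2-\vartheta^2}6U_{ab}^3.$$
By the arithmetic–geometric mean inequality, it suffices to prove $\sum\Delta_{ab}\ge(c_*/2q)\sum U_{ab}^2$.

We have $(\theta+\vartheta)q\ge c_*$, and $\sum U_{ab}^3\ge0$ by the Schur product theorem. This settles the case $\vartheta\le\theta$.

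If $\vartheta>\theta$, we argue term by term. Terms with $U_{ab}\le0$ are immediate. For $U_{ab}>0$, put $u=\theta U_{ab}$ and $w=\theta/\vartheta\in(0,1)$. By (5) it suffices to show that
$$(2+w)m\ge c_*/2=2.9142\ldots,\qquad\text{where }m=\frac12+\frac u6+\frac{u^2}{24}+\frac1{2w+u}.$$
The inequalities $u^2\ge2u-1$ and $1/y\ge1-y/4$ give $m\ge35/24-w/2$. The inequality $1/y\ge2/\sqrt6-y/6$ gives $m\ge1.316-w/3$. After multiplication by $2+w$, both bounds are concave in $w$. The first then exceeds $2.916$ at $w=0$ and $w=\frac34$, and the second exceeds $2.93$ at $w=\frac34$ and $w=1$. ∎

**Proof of Theorem 2.** Fix a sample satisfying (3) and the Proposition. Suppose that points $f_s\in\mathbb R^k$, $s\in V$, represent $G$. We may assume $k\le k_0$.

*Step 1: most distances are close to 1.* Translate so that $\sum f_s=0$. The kept sets containing $a$ form a clique, so
$$\sum_sx^s_a|f_s|^2\le\frac{m_a}2+\frac1{m_a}\Big|\sum_s(x_a^s-p)f_s\Big|^2.$$
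Summing over $a$ and using (3), we get
$$\sum|x^s||f_s|^2\le\tfrac12\sum|x^s|+8\sum|f_s|^2.$$
Thus the mean of $|f_s-f_t|^2$, with weights $|x^s||x^t|$, is at most $1+O(1/D)$. These weights differ by bounded factors, and only a negligible fraction of the pairs are equal or adjacent. Hence the unweighted mean of $\big||f_s-f_t|^2-1\big|$ is $O(1/D)$.

Choose a set $Z$ of at least $|V|/2$ vertices $s$ for which the mean of this quantity over $t$ is $O(1/D)$. Translate again so that $\sum_Zf_s=0$. Averaging over $t\in Z$ shows that
$$r_s:=|f_s|^2/2-1/4=O(1/D)\qquad(s\in Z).$$
Define a compatible matrix by
$$B_{st}=\tfrac12(1-|f_s-f_t|^2)=\langle f_s,f_t\rangle-r_s-r_t\quad(s,t\in Z),$$
with zeros elsewhere.

*Step 2: moment estimates.* We use a cubic test polynomial, as in Levenshtein's bounds [11]. Let $Z'\subseteq Z$ with $|Z'|\ge|Z|/2$. Suppose that $\langle f_s,f_t\rangle\le b$ on the non-edges in $Z'$, where $D^{-2}\le b\le1$. Let $M_j$ be the mean of $\langle f_s,f_t\rangle^j$ over $Z'\times Z'$. Averaging $(u-b)(u+2b)^2$ over these inner products $u$ shows that $M_3+3bM_2-4b^3$ is at most a negligible quantity. Also $M_3\ge0$, and the Gram matrix has rank at most $k$. Therefore
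$$1/(5k)\le M_2\le2b^2.\tag{6}$$
With $Z'=Z$ and $b=O(1/D)$, this shows that $B$ is a bounded multiple of an admissible matrix.

Let $\bar r$ be the mean of the $r_s$. Averaging $B_{st}$ over $t\in Z$ gives $r_s+\bar r+\nu\ge0$, with $\nu$ negligible. By Markov's inequality, $r_s\le3\bar r+\nu$ on at least half of $Z$. Apply (6) there with $b=\max(6\bar r+2\nu,D^{-2})$. We obtain, for an absolute $c>0$,
$$\tau:=-[1,B]=2\bar r(|Z|/n)^2\ge c/(D\sqrt L).$$

*Step 3: vectors attached to the points of the hypergraph.* Put
$$Y_a=\frac1{n\sqrt p}\sum_{s\in Z}\chi_a(x^s)f_s,\qquad\Lambda=p\sum_aY_aY_a^T.$$
By (3), $\Lambda\preceq(4/n)\sum_Zf_sf_s^T$. So $\operatorname{tr}\Lambda=O(1)$ and, by (6), $\|\Lambda\|_2=O(1/D)$. By Markov's inequality, the set
$$\mathcal A=\{a:|Y_a|^2\le L/D,\ Y_a^T\Lambda Y_a\le L/D^3\}$$
has $(1-o(1))N$ elements. Let $\Lambda'=p\sum_{\mathcal A}Y_aY_a^T$ and $\beta=\operatorname{tr}\Lambda'$.

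The matrix $(r_s+r_t)$ has trace norm $O(n/D)$. By (3) and (4), every regular $K$ therefore satisfies
$$[P^+,B]=-\tau+p^2\sum K_{ab}\langle Y_a,Y_b\rangle+O(D^{-3/2}),\qquad[P^--P^+,B]=\frac\beta{p|\mathcal A|}+O(D^{-2}).\tag{7}$$
Part (ii) of the Proposition, with $K=0$, now gives $\beta\ge c/(2\sqrt L)$.

For $a\in\mathcal A$ write $Y_a=y_a+z_a$, where $y_a$ is the projection onto the eigenspaces of $\Lambda'$ with eigenvalues at most $D^{-7/4}$. For $a\notin\mathcal A$ put $y_a=z_a=0$. Then
$$p\sum|z_a|^2\le D^{7/4}\|\Lambda'\|_2^2=O(D^{-1/4})=o(\beta),\qquad\sum y_az_a^T=0.$$
The matrix $U_{ab}=\langle y_a,y_b\rangle$ has rank at most $k$, so
$$\sigma=p\|U\|_2\ge(1-o(1))\beta/\sqrt k.\tag{8}$$
In particular $L/\sigma=O(DL^2)$. Moreover,
$$|U_{ab}|\le L/D,\qquad p\sum_bU_{ab}^2\le L/D^3,\qquad\|pU\|\le D^{-7/4}.$$

*Step 4: comparison.* Take $K^\pm$ from Lemma 3. Since $|F(u)-u|\le Ru^2$, the matrix $p\big(K^\pm\mp(1-\varepsilon)\theta_\pm U\big)$ has absolute row sums, and hence norm, $O(L^{21}/D)$. Together with $|F(u)|\le R|u|$, this proves (4). So both matrices $K^\pm$ are regular.

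They vanish outside $\mathcal A\times\mathcal A$, and $\sum U_{ab}\langle z_a,z_b\rangle=0$. Consequently
$$p^2\sum K_{ab}^\pm\big(\langle Y_a,Y_b\rangle-U_{ab}\big)=p^2\sum K^\pm_{ab}\langle z_a,z_b\rangle\lessapprox D^{-5/4}.$$
Apply (i) to $K^+$ and (ii) to $K^-$, and subtract using (7). The term $\tau$ cancels, leaving
$$p^2\sum(K^+_{ab}-K^-_{ab})U_{ab}\le\frac\beta{p|\mathcal A|}+O(D^{-21/20})=(1+o(1))\frac\beta D.$$
Lemma 3 and (8) give $k\ge((1-\varepsilon)^3-o(1))c_*D^2L$. Since $D\sim\lambda$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

## 4. PROOF OF THE PROPOSITION

We approximate $P^+$ and $P^-$ by nonnegative kernels concentrated on disjoint pairs and on intersecting pairs, respectively. A kernel is identified with its integral operator on $L^2(\mu)$. The approximation is measured in the norm
$$\|H\|_*=\sup\{|\operatorname{tr}(H^*J)|:\|J\|_1\le1,\ \|J\|_2\le1/D\}.$$
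This is a monotone function of the singular values of $H$, and $\|AHA'\|_*\le\|A\|\|H\|_*\|A'\|$. By Hölder's inequality,
$$\|H\|_*\le\min\big(\|H\|,\ D^{-1/2}\|H\|_4,\ D^{-1}\|H\|_2\big).\tag{9}$$
We first show that such an approximation survives sampling.

**Lemma 4.** *Fix $\delta>0$. Let $H=H_0+H_1$, where the kernels are supported on $\Omega\times\Omega$. Suppose that $|H_0|\le n^{1-\delta}$, that $\iint|H_1|$ is negligible, and that the kernel $|H(x,x')|$ has operator norm at most $D$. Then, with $\nu$ negligible,*
$$\mathbb E\sup_{B\text{ admissible}}\Big|n^{-2}\sum_{s\ne t}H(x^s,x^t)B_{st}\Big|\le4\|H\|_*+\nu.$$

**Proof.** Choose a negligible $\eta\ge n^{-\delta/4}$ with $\iint|H_1|\le\eta^2$. Delete each row or column along which $\int|H_1|>\eta$ or $\int|H|>1/\eta$. These have measure $O(D\eta)$. Let $H'$ be the restriction of $H_0$ to the remaining rectangle.

Then $\iint|H-H'|=O(D\sqrt{D\eta})$ is negligible, and Schur's test gives $\|H'\|_*\le\|H\|_*+\eta$ and $\|H'\|\le2D$. So it suffices to treat $H'$. All row and column integrals of $|H'|$ are at most $2/\eta$.

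The sum over $s\ne t$ is four times the average, over all $S\subseteq[n]$, of the sum over $s\in S$, $t\notin S$. Restricting $B$ to a rectangle preserves admissibility. The expectation is therefore at most $4\,\mathbb E\|\widehat H\|_*$, where $\widehat H_{st}=H'(x^s,\tilde x^t)/n$ and $(\tilde x^t)$ is an independent sample.

We apply (2) twice, with $r=4n^{1-\delta}/\eta$. First apply it to the vectors $H'(x^s,\cdot)\in L^2(\Omega)$, noting that $\log|\Omega|\le D^2$. Then condition on $(x^s)$ and apply it to the vectors $n^{-1/2}(H'(x^s,\tilde x^t))_s\in\mathbb R^n$. The length bound needed for this holds outside an event of probability $|\Omega|e^{-n^\delta/2}$, since Chernoff's bound gives $\sum_s|H'(x^s,x')|\le4n/\eta$ for all $x'$. That event contributes negligibly.

By Weyl's inequality, the squared singular values of $\widehat H$ differ from those of $H'$, uniformly, by a quantity with negligible expectation. Hence $\mathbb E\|\widehat H\|_*$ exceeds $\|H'\|_*$ by at most a negligible amount. ∎

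We use the following standard facts about Poisson variables [10, Chapters 4 and 18]. Put $S_ag(x)=g(x+e_a)$ and $\nabla_ag=S_ag-g$. Mecke's formula states that $\mathbb E[x_ag]=p\,\mathbb ES_ag$.

The space $L^2(\mu)$ is the orthogonal sum of the chaoses of orders $j=0,1,\dots$, and the $\chi_a$ form an orthonormal basis of the first chaos. Let $\mathcal N$ multiply the $j$th chaos by $j$. The operator $\nabla_a$ lowers the order by one, and $p\sum_a\|\nabla_ag\|^2=\langle g,\mathcal Ng\rangle$. The probability densities
$$e_t(x)=\prod_b(1+t_b)^{x_b}e^{-pt_b}\qquad(t_b>-1)$$
have first-order part $\sqrt p\,\langle t,\chi\rangle$. The $j$th-order parts of $e_t$ and $e_{t'}$ have inner product $(p\langle t,t'\rangle)^j/j!$.

Finally, suppose that $|\nabla_ag|\le b$ and $p\sum_a(\nabla_ag)^2\le v$ everywhere. Then the Poincaré inequality and Wu's inequality [16, Proposition 3.1] give
$$\operatorname{Var}g\le v,\qquad\Pr(|g-\mathbb Eg|>r)\le2\exp\Big(-\frac r{2b}\log\Big(1+\frac{br}v\Big)\Big).\tag{10}$$

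**Proof of the Proposition.** Until Step 5, fix $\mathcal A$ and a regular $K$ satisfying the relevant bound on $I(K)$.

*Step 1: two estimates.* Let $\xi_b(x)=\sum_aK_{ab}(x_a-p)$. If $\psi$ is smooth, $\psi(0)=\psi'(0)=0$ and $\psi'',\psi^{(4)}\lessapprox1$, then
$$\mathbb E\psi(\xi_b)-p\sum_a\psi(K_{ab})\lessapprox D^{-2}.\tag{11}$$
Indeed, $\xi_b$ is the value at time 1 of the Lévy process with generator
$$\mathcal L\psi(u)=p\sum_a\big(\psi(u+K_{ab})-\psi(u)-K_{ab}\psi'(u)\big).$$
Since $|\mathcal L^2\psi|\le(p\sum_aK_{ab}^2)^2\sup|\psi^{(4)}|$, Taylor's formula in time proves (11).

Next let $g=\sqrt p\sum_bu_b\psi(\xi_b)$, where $u$ is a unit vector and now $\psi',\psi''\lessapprox1$. By Cauchy–Schwarz and (4), $\nabla_ag\lessapprox D^{-1/2}$. Also,
$$\sqrt p\,\nabla_ag-\sum_bpK_{ab}u_b\psi'(\xi_b)\lessapprox\sum_bpK_{ab}^2|u_b|.$$
The matrix $(pK_{ab}^2)$ has norm $\lessapprox1/D$, so $p\sum_a(\nabla_ag)^2\lessapprox D^{-3/2}$. Thus (10) gives
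$$\operatorname{Var}g\lessapprox D^{-3/2},\qquad\Pr(|g-\mathbb Eg|>D^{-9/20})\le\exp(-D^{1/30}).\tag{12}$$

*Step 2: a change of measure.* Choose a smooth $\phi:\mathbb R\to[-1+\varepsilon/2,R+1]$ that is the identity on $[-1+\varepsilon,R]$, is locally constant outside $[-1,R+1]$, and has its first four derivatives $O_\varepsilon(1)$. Put $\kappa(x)=(\sqrt p\,\phi(\xi_b))_b$.

Apply (11) to $\phi(u)-u$ and to its square, both of which vanish at every $K_{ab}$. This gives $|\mathbb E\kappa|\lessapprox D^{-3/2}$ and $\mathbb E|\kappa-pK\chi|^2\lessapprox1/D$.

Let $\rho=(\log L)^{-2}$ and
$$h_\rho(t)=\frac{(1+t)^{1+\rho}-1-(1+\rho)t}\rho,\qquad\mathcal C(x)=p\sum_bh_\rho(\phi(\xi_b)).$$
Comparing second derivatives shows that $h_\rho=(1+o(1))h$ and $t^2\lessapprox h_\rho(t)$ on the range of $\phi$. With (11) and (12), this yields
$$\mathbb E\mathcal C=I(K)+o(L),\qquad\operatorname{Var}\mathcal C\lessapprox D^{-1/2},\qquad|\kappa|^2\lessapprox\mathcal C.$$

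Put $\tilde\kappa=\kappa$ where $\mathcal C\le\mathbb E\mathcal C+1$, and $\tilde\kappa=0$ elsewhere. On the latter set, $\mathcal C\le(\mathbb E\mathcal C+1)(\mathcal C-\mathbb E\mathcal C)^2$. Using (12) once more, we obtain, for all unit vectors $u$,
$$|\tilde\kappa|\lessapprox1,\qquad\mathbb E|\tilde\kappa-pK\chi|^2\lessapprox D^{-1/2},\qquad\mathbb E\langle u,\tilde\kappa\rangle^2\lessapprox D^{-3/2}.\tag{13}$$

Define the positive kernel $T(x,x')=e_{\tilde\kappa(x)/\sqrt p}(x')$. The integral of $T(x,\cdot)^{1+\rho}$ is $e^{\rho\mathcal C(x)}$ if $\mathcal C(x)\le\mathbb E\mathcal C+1$, and is 1 otherwise. For $M=\exp(I(K)+\varepsilon L/8)$ it follows that
$$\iint T\,\mathbf 1_{\{T>M\}}\le e^{-\rho\varepsilon L/9}.\tag{14}$$
This is negligible because $L\ge(\log\lambda)^2$.

*Step 3: the kernel for disjoint pairs.* Write $T=1+T_1+T_2$, where $T_1$ is the first-order part in $x'$ and $T_2$ collects all higher orders. By (13), $\|T_1\|\lessapprox D^{-3/4}$ and $\|1+T_1-P^+\|_2\lessapprox D^{-1/4}$.

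Put $\omega(x,y)=\langle\tilde\kappa(x),\tilde\kappa(y)\rangle$. By (12) and (13), we have $\omega\lessapprox1$ and $\mathbb E\omega^2\lessapprox D^{-3/2}$, and $\omega\lessapprox D^{-9/20}$ outside a set of measure $\exp(-D^{1/30})$.

The operator $T_2(\mathcal N+1)T_2^*$ has kernel $\sum_{j\ge2}(j+1)\omega^j/j!$. This is $O(\omega^2)$ off the exceptional set and at most $\exp(D^{1/100})$ in absolute value on it. Its $L^2$ norm is therefore $\lessapprox D^{-9/20-3/4}=D^{-6/5}$. Hence $\|T_2(\mathcal N+1)^{1/2}\|_4\lessapprox D^{-3/5}$. By (9),
$$\|T-P^+\|_*\lessapprox D^{-11/10},\qquad\|(T_1+T_2)(\mathcal N+1)^{1/2}\|\lessapprox D^{-3/5}.\tag{15}$$

Let $Q^+$ be the restriction of $T$ to $\Omega\times\Omega$. Its integral over intersecting pairs is at most $\lambda p(R+2)$, which is negligible.

*Step 4: the kernel for intersecting pairs.* Write $\operatorname{avg}$ for the average over $a\in\mathcal A$. On $\Omega\times\Omega$ put
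$$Q^-(x,x')=\operatorname{avg}\,p^{-2}x_ax'_a\,T(x-e_a,x'-e_a),\qquad Q^0(x,x')=\operatorname{avg}\,p^{-2}x_ax_a'.$$
Both kernels are nonnegative and vanish on disjoint pairs. For $g$ supported on $\Omega$, the Poisson identities give
$$\operatorname{avg}\|S_ag\|^2\le3\|g\|^2,\qquad\operatorname{avg}\|(\mathcal N+1)^{-1/2}\nabla_ag\|^2\le(2/D)\|g\|^2.\tag{16}$$

Let $\ell$ be the kernel $P^+-1$. Its range lies in the first chaos, and $\|\ell\|\lessapprox D^{-3/4}$. For $g,g'$ supported on $\Omega$, Mecke's formula gives
$$\begin{aligned}\langle g,Q^-g'\rangle&=\operatorname{avg}\langle S_ag,TS_ag'\rangle\\&=\langle g,(Q^0+\ell)g'\rangle+\operatorname{avg}\langle\nabla_ag,\ell g'\rangle\\&\quad+\operatorname{avg}\langle S_ag,(T-P^+)g'\rangle+\operatorname{avg}\langle S_ag,(T_1+T_2)\nabla_ag'\rangle.\end{aligned}$$
Consider the last three bilinear forms. By (15) and (16), the first has operator norm $\lessapprox D^{-5/4}$, the second has $*$-norm $\lessapprox D^{-11/10}$, and the third has operator norm $\lessapprox D^{-11/10}$. Furthermore,
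$$Q^0+\ell=P^-+\zeta(x)+\zeta(x'),\qquad\text{where }\zeta=\operatorname{avg}\chi_a/\sqrt p.\tag{17}$$
Here $\mathbb E\zeta^2\le2/D$, and $\zeta=O(1)$ on $\Omega$. By (9) we conclude that, on $\Omega\times\Omega$,
$$\|Q^\pm-P^\pm\|_*\lessapprox D^{-11/10}.$$

We check that Lemma 4 applies to $Q^\pm-P^\pm$, with $\delta=\varepsilon/10$. By (14) and Mecke's formula, replacing $T$ by $T\mathbf 1_{\{T\le M\}}$ changes $Q^\pm$ negligibly in $L^1$. After this replacement, $Q^+\le M\le n^{1-7\varepsilon/8}$ in case (i), and $Q^-\le MN\le2n^{1-\varepsilon/8}$ in case (ii). Also $|\ell|\le D^3$ and $Q^0\le N$ on $\Omega\times\Omega$. Finally, the nonnegative kernels $Q^\pm$ and $Q^0$ have operator norm $O(1)$, and $\|\ell\|_2\lessapprox1$. With (17), this bounds the operator norm of the kernel $|Q^\pm-P^\pm|$ by $D$.

*Step 5: all tests at once.* Let $\Phi^\pm$ be the supremum of $\pm[P^\pm,B]$ over admissible compatible $B$. Compatibility gives $Q^-(x^s,x^t)B_{st}\ge0$ for all pairs, and $Q^+(x^s,x^t)B_{st}\le0$ for disjoint pairs. The diagonal terms of $[P^\pm,B]$ contribute $O(N/n)$. So Lemma 4 gives
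$$\mathbb E\Phi^\pm\lessapprox D^{-11/10}.$$

Setting row and column $s$ of $B$ to zero leaves it admissible and makes it compatible with every value of $x^s$. This lowers $\pm[P^\pm,B]$ by at most $O(D^3/n)$. For $P^-$ we use (17) here: removing the terms $-Q^0(x^s,x^t)B_{st}\le0$ can only increase the value. Thus changing one sample point changes $\Phi^\pm$ by $O(D^3/n)$. McDiarmid's bounded differences inequality [12] gives, for an absolute $c>0$,
$$\Pr(\Phi^\pm>\mathbb E\Phi^\pm+D^{-2})\le\exp(-cnD^{-10}).$$

Partition the possible systems $(w_a)$ into $\exp(O(Nk_0\log D))$ cells, within each of which every $w_a$ varies by at most $D^{-6}$. For a fixed sign, the entries of $K$ vary by at most $D^{-5}$ in a cell, and so $\Phi^\pm$ varies by $O(D^{-3})$. For each cell and sign, choose a regular matrix satisfying the relevant bound on $I(K)$, if there is one. Since $Nk_0\log D=o(nD^{-10})$, a union bound over these matrices and over the at most $2^N$ sets $\mathcal A$ completes the proof. ∎
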